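# A short proof of local convergence for multi-resolution low-rank tensor formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence theorem of Mickelin and Karaman for alternating approximation in multiresolution tensor formats. When placed on the finest grid, the errors of the algorithm form one sequence, governed by one scalar inequality. The geometry needed for this inequality is contained in the first-order condition for a nearest point. We also show that the angle assumption of the theorem can be dropped for matrices and tensor trains with no contribution on the coarsest scale, and we give a short proof of the accompanying theorem on closedness.

## 1. Introduction

Tensors with several length-scales can have large rank even when each scale is simple. The multiresolution format of Mickelin and Karaman [9] stores such a tensor as a sum of low-rank tensors on nested grids. Their main result [9, Thm. B.1] concerns an alternating algorithm for finding the summands. Near an exact decomposition, the algorithm converges linearly. Near an inexact one, it recovers each summand up to a constant times the residual.

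Related iterations have been analyzed in several settings. Lewis and Malick [8] prove local linear convergence of alternating projections between transversal manifolds, and Andersson and Carlsson [1] treat non-tangential ones. Hegde and Baraniuk [5] separate a sum of two signals lying on incoherent manifolds. The closest work is the proof in [9], which is the only proof of the theorem that we know of. It shows that rounding contracts errors by using a tubular neighborhood, three auxiliary points on the tangent plane and three second-order estimates. It then follows two coupled errors on different grids. Its geometric part could be replaced by a citation, since the projection onto a $C^2$ manifold is differentiable at points of the manifold, with the tangent projection as its derivative [4, 7, 8]. That moves the work to the proof that the projection is a well-defined, differentiable map.

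We will retain the plan of [9], a contraction on each scale followed by induction over the scales, and shorten both parts. For the contraction, we never construct a projection map. The optimality condition at any one nearest point gives the required estimate in a single identity, with no uniqueness statement and no second derivatives. For the induction, we treat coarse and fine updates as the same operation, so that only one recursion remains. The argument uses elementary calculus only, and it also verifies that the iterates stay in the region where the local estimate is valid.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the complete proof of local convergence. The remaining material is supplementary: Section 5 treats closedness, and Appendix A removes the angle assumption for tensor trains.

## 2. Notation

Fix an order $d\ge2$, a batch size $b\ge 2$ and a finest scale $L\ge1$. A tensor on scale $k$ is an element of $\mathbb R^{b^k\times\dots\times b^k}$, with the Frobenius norm. The operator $\mathrm{ext}_\ell$ repeats each entry over a block of side $b^\ell$, and $\mathrm{ave}_\ell$ takes the mean of each such block. For $A$ on scale $k$, we abbreviate $\widehat A=\mathrm{ext}_{L-k}(A)$. Two facts are immediate:

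- The map $A\mapsto\widehat A$ is $b^{d(L-k)/2}$ times an isometry.
- The orthogonal projection onto its range is $\mathrm{ext}_{L-k}\circ\mathrm{ave}_{L-k}$.

We denote by $\mathcal F_r$ the tensors of rank at most $r$ in a format $\mathcal F$, with $\mathcal F_0=\{0\}$. By $\mathrm{round}_r(A)$ we mean any nearest point to $A$ in $\mathcal F_r$. For a rank vector $\mathbf r=(r_0,\dots,r_L)$, the multiresolution format is

$$
\mathrm{MS}_{\mathcal F_{\mathbf r}}=\Big\{\sum_{k=0}^L\widehat T_k:\ T_k\in\mathcal F_{r_k}\text{ on scale }k\Big\}.
$$

The format and the rank vector are fixed throughout, and we write $s_k=r_{k+1}+\dots+r_L$.

In the tensor-train (TT) format, the rank of a tensor is the vector of ranks of its $d-1$ unfoldings, where the $\mu$th unfolding has the first $\mu$ indices as its row index [10]. We take TT-rank bounds to be either zero or positive in every entry. The case $d=2$ is the low-rank matrix format.

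## 3. Alternating decomposition algorithm

The algorithm of [9, Appendix B] takes a tensor $T$ on scale $L$, initial guesses $T_0^{(0)},\dots,T_L^{(0)}$ and an iteration count $M$. For $k=0,\dots,L$ in turn, it subtracts the finished scales and merges the finer ones, setting

$$
Y_k=T-\sum_{\ell<k}\widehat T_\ell^{(M)},\qquad S_k^{(0)}=\sum_{\ell>k}\widehat T_\ell^{(0)}.
$$

For $n=0,\dots,M-1$, it then computes

$$
T_k^{(n+1)}=\mathrm{round}_{r_k}\big(\mathrm{ave}_{L-k}(Y_k-S_k^{(n)})\big),\qquad
S_k^{(n+1)}=\mathrm{round}_{s_k}\big(Y_k-\widehat T_k^{(n+1)}\big).
\tag{3.1}
$$

Since $n\le M$, a limit $n\to\infty$ is taken with any choice of $M\geq n$. Our estimates will be uniform in $M$.

## 4. Local convergence

Let $\sum_k\widehat T_k$, with $T_k\in\mathcal F_{r_k}$, be an approximation of $T$. Write

$$
R=T-\sum_{k=0}^L\widehat T_k,\qquad S_k=\sum_{\ell>k}\widehat T_\ell,\qquad
W_k=R+\sum_{\ell<k}\big(\widehat T_\ell-\widehat T_\ell^{(M)}\big).
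$$

Thus $Y_k=\widehat T_k+S_k+W_k$, and $W_k$ is the perturbation that scale $k$ inherits. The two tensors being rounded in Eq. (3.1) are $T_k+E_k^{(n)}$ and $S_k+D_k^{(n)}$, where

$$
E_k^{(n)}=\mathrm{ave}_{L-k}\big(W_k+S_k-S_k^{(n)}\big),\qquad D_k^{(n)}=W_k+\widehat T_k-\widehat T_k^{(n+1)}.
$$

We use the assumptions of [9], the first in a weaker form.

**Assumption 1** (existence of approximations). For each $k$, the sets $\mathcal F_{r_k}$ on scale $k$ and $\mathcal F_{s_k}$ on scale $L$ are closed, and are embedded $C^1$ manifolds near $T_k$ and $S_k$, respectively.

**Assumption 2** (minimality). Each $S_k$ has rank $s_k$.

**Assumption 3** (first-order analysis). There is a $\theta\in(0,\pi/2]$ such that, for all $k$ and $n$, the tensors $E_k^{(n)}$ and $D_k^{(n)}$ make an angle at least $\theta$ with the tangent spaces of $\mathcal F_{r_k}$ at $T_k$ and of $\mathcal F_{s_k}$ at $S_k$, respectively.

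The angle condition on a tensor $e$ means that its tangential component has norm at most $\|e\|\cos\theta$. The second assumption places $S_k$ on the manifold in the first, and has no other role in the proof.

**Theorem 4.1.** *Under Assumptions 1–3, there are positive constants $C,C_0,\dots,C_L$ and $q<1$, depending only on $T_0,\dots,T_L$ and $\theta$, with the following property. If $\|R\|\le C$ and $\|T_k-T_k^{(0)}\|\le C$ for all $k$, then*

$$
\|T_k-T_k^{(n)}\|\le C_k\max\{\|R\|,\,q^{2n-1}\}\qquad(0\le k\le L,\ 1\le n\le M).
\tag{4.1}
$$

*In particular:*

1. *If $R=0$, then $T_k^{(n)}\to T_k$ linearly.*
2. *If $R\ne0$, then $\|T_k-T_k^{(n)}\|\le C_k\|R\|$ for all large $n$.*

*In both cases, there is a subsequence along which all scales converge, and the limits $T_k^*$ satisfy $\|T_k-T_k^*\|\le C_k\|R\|$.*

This is [9, Thm. B.1], with the same division into $R=0$ and $R\neq0$ as in the proof given there. In [9], the approximation is also assumed to be isolated and globally optimal, which we will not need. The dependence on $\theta$ is implicit in the statement in [9] and enters through Lemma B.2 there. We return to it after the proof.

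The following lemma is known for $C^2$ manifolds [8]. We derive it directly from optimality.

**Lemma 4.2.** *Let $\mathcal A\subset\mathbb R^N$ contain $0$ and be an embedded $C^1$ manifold near $0$. Let $Q$ be the orthogonal projection onto its tangent space $V$ at $0$. For every $\varepsilon>0$ there is a $\rho>0$ such that, if $\|e\|\le\rho$ and $h$ is a nearest point to $e$ in $\mathcal A$, then*

$$
\|h-Qe\|\le\varepsilon\|e\|.
$$

*Proof.* Since $0\in\mathcal A$, we have $\|e-h\|\le\|e\|$ and hence $\|h\|\le2\|e\|$. Near $0$, the set $\mathcal A$ is the graph of a $C^1$ map $f$ from $V$ to $V^\perp\subset\mathbb R^N$, with $f(0)=0$ and $df(0)=0$. For small $\rho$, we therefore have $h=v+f(v)$, where $v=Qh$ is a local minimizer of $\|e-v-f(v)\|^2$. Setting the gradient to zero gives $v-Qe=df(v)^T(e-h)$, that is,

$$
h-Qe=f(v)+df(v)^T(e-h).
$$

Take $\rho$ so small that $\|df\|\le\varepsilon/3$ on the ball of radius $2\rho$. The right-hand side then has norm at most $\frac\varepsilon3(\|v\|+\|e-h\|)\le\varepsilon\|e\|$. ∎

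*Proof of Thm. 4.1.* Fix a scale $k$. List its errors on the finest grid, in the order in which they are computed:

$$
h_{2n}=S_k^{(n)}-S_k,\qquad h_{2n+1}=\widehat T_k^{(n+1)}-\widehat T_k.
$$

Let $\mathcal A_j=\mathcal F_{s_k}-S_k$ for even $j$, and $\mathcal A_j=\mathrm{ext}_{L-k}(\mathcal F_{r_k})-\widehat T_k$ for odd $j$. Let $Q_j$ be the tangent projection of $\mathcal A_j$ at $0$, and put $c=\cos\theta$. Eq. (3.1) and Assumption 3 imply that

$$
h_{j+1}\text{ is a nearest point to }W_k-h_j\text{ in }\mathcal A_{j+1},
\tag{4.2}
$$

$$
\|Q_{j+1}(W_k-h_j)\|\le c\|h_j\|+\|W_k\|.
\tag{4.3}
$$

For $j=2n+1$, both hold because $W_k-h_j=D_k^{(n)}$. For $j=2n$, the tensor $\widehat E_k^{(n)}$ is the orthogonal projection of $W_k-h_j$ onto a subspace containing $\mathcal A_{j+1}$. This projection changes neither the nearest points in $\mathcal A_{j+1}$ nor the tangential component, and does not increase the norm, so both hold again.

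We next choose the constants. Put $q=(1+c)/2$ and $K=2/(1-q)$. Take $\rho\le1$ from Lemma 4.2 with $\varepsilon=q-c$, valid for both sets on every scale. Put $\delta=Lb^{dL/2}C$, so that $\|h_0\|\le\delta$ on every scale. Finally, choose $C$ so small that $(K+2)^{L+1}(C+\delta)\le\rho$.

Whenever $\|h_j\|+\|W_k\|\le\rho$, the lemma and Eqs. (4.2)–(4.3) give

$$
\|h_{j+1}\|\le q\|h_j\|+2\|W_k\|.
\tag{4.4}
$$

With $\eta=\|R\|+q^{2M-1}\delta$, we claim that on every scale

$$
\|W_k\|\le(K+2)^k\eta,\qquad \|h_j\|\le q^j\delta+K\|W_k\|\quad(0\le j\le 2M).
\tag{4.5}
$$

The first bound holds for $W_0=R$. Suppose that it holds on scale $k$. The second bound holds for $j=0$. If it holds for $j$, then

$$
\|h_j\|+\|W_k\|\le\delta+(K+1)(K+2)^k(C+\delta)\le\rho,
$$

so Eq. (4.4) and $qK+2=K$ give it for $j+1$. It therefore holds for all $j$. Since $W_{k+1}=W_k-h_{2M-1}$, we obtain

$$
\|W_{k+1}\|\le(K+1)\|W_k\|+\eta\le(K+2)^{k+1}\eta,
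$$

which proves the claim.

As $n\le M$ and $\delta\le1$, Eq. (4.5) yields

$$
\|T_k^{(n)}-T_k\|\le\|h_{2n-1}\|\le(K+2)^{k+1}\big(\|R\|+q^{2n-1}\big).
$$

This gives Eq. (4.1) with $C_k=2(K+2)^{k+1}$, and statements (1) and (2) follow. The tuples $(T_0^{(n)},\dots,T_L^{(n)})$ are bounded, so a subsequence converges. Passing to the limit in Eq. (4.1) proves the last statement. ∎

For arbitrary manifolds, the radius $C$ must depend on $\theta$. To see this, take $W_k=0$ in Eq. (4.2). Let $\mathcal A_1$ be the $x$-axis of a plane, and let $\mathcal A_0$ be the graph of the smooth function $g(x)=e^{-1/x^2}(2+\sin x^{-4})$, with $g(0)=0$. The only decomposition of $0$ in $\mathcal A_0+\mathcal A_1$ is $0+0$. However, $g$ has critical points $a\ne0$ arbitrarily near $0$, and $(x-a)^2+g(x)^2$ is strictly convex near $0$. For small such $a$, the iteration therefore alternates forever between $(a,g(a))$ and $(-a,0)$, with no decay. What Assumption 3 excludes here is the vanishing of the angle at $(a,0)$. Replacing the axis by a second copy of the graph of the even function $g$ gives, by the same convexity argument, a cycle between $(a,g(a))$ and $(-a,g(a))$. All angles then equal $\arctan(g(a)/|a|)>0$, and $0+0$ is still the only decomposition of $0$.

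For matrices and tensor trains, the isolation hypothesis of [9] does remove the dependence on $\theta$. Call $(T_0,\dots,T_L)$ *isolated* if no other sufficiently close tuple obeying the rank bounds has the same sum $\sum_k\widehat T_k$. An isolated optimal approximation has this property, since such a tuple would also be optimal.

**Theorem 4.3.** *Let $\mathcal F$ be the TT format, let $(T_0,\dots,T_L)$ be isolated, and let Assumption 2 hold. Suppose either that $r_0=0$, or that Assumption 3 holds for $k=0$. Then the conclusions of Thm. 4.1 hold with constants depending only on $T_0,\dots,T_L$.*

Appendix A contains the proof.

## 5. Closedness

The theorem on closedness [9, Thm. 4.1] also has a short proof. Non-closedness comes from two diverging rank-one terms that nearly cancel, as in [3, 9, 11]. A change of basis lets us replace the row reductions of [9] by one triangular submatrix. For matrices, we normalize the rank bounds so that $r_i\le b^i$.

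**Theorem 5.1.** *Let $k$ be the largest index with $r_k\ne0$.*

1. *For $d=2$, the set $\mathrm{MS}_{\mathrm{TT}_{\mathbf r}}$ is closed if and only if $r_k=b^k$ or $r_i=0$ for all $i<k$.*
2. *For $d\ge3$, it is not closed if $(r_k)_1<b^k$ and $r_i\ne0$ for some $i<k$.*

*Proof.* Since $\mathrm{ext}_{L-k}$ is linear and injective, we may take $k=L$. In the two cases listed in (1), the format consists of the matrices of rank at most $r_k$, and is closed.

Otherwise, write $N=b^k$, $m=N/b$ and $p=(r_k)_1$, so that $1\le p<N$ and $2m\le N$. Choose a basis $u_1,\dots,u_N$ of $\mathbb R^N$ such that $u_1$ is the all-ones vector and $u_1,\dots,u_m$ span the vectors constant on blocks of length $b$. Let the permutation $\pi$ exchange $i$ and $m+i$ for each $i\le m$ and fix all other indices. Choose a set $I$ of $p+1$ indices containing $1$ and $m+1$, and put

$$
B=\sum_{i\in I}u_i\otimes u_{\pi(i)}.
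$$

First let $d=2$. As $t\to0$, the matrices

$$
-t^{-1}u_1\otimes u_1+\Big[t^{-1}(u_1+tu_{m+1})^{\otimes2}+\sum_{i\in I\setminus\{1,m+1\}}u_i\otimes u_{\pi(i)}\Big]
\tag{5.1}
$$

tend to $B$. They belong to the format, since the bracket has rank at most $p$ and the constant first term can be placed on any coarser scale with $r_i\ne0$.

On the other hand, let $Z$ be any sum of contributions from coarser scales. In the basis $u_i\otimes u_j$, it is supported on $i,j\le m$. The submatrix of $B-Z$ with entries $(B-Z)_{i,\pi(j)}$, for $i,j\in I$, is upper triangular with unit diagonal, because $Z_{i,\pi(j)}\ne0$ forces $i\le m<j$. Thus $B-Z$ has rank at least $p+1$, and $B$ is not in the format.

For $d\ge3$, take the tensor product of Eq. (5.1) with $u_1^{\otimes(d-2)}$. The bracket then has TT-rank at most $(p,1,\dots,1)$, so $B\otimes u_1^{\otimes(d-2)}$ lies in the closure of the format. If it lay in the format, its slice $i_3=\dots=i_d=1$ would express $B$ as such a $Z$ plus a matrix of rank at most $p$, which is impossible. ∎

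## 6. Conclusion

We have derived local convergence of the alternating multiresolution algorithm from the optimality condition for a nearest point and the scalar recursion in Eq. (4.4). The proof requires only $C^1$ regularity, permits any choice among nearest points, and gives bounds that are uniform in the number of iterations. As in [9], it concerns optimal rounding, and does not cover the quasi-optimal rounding of the TT-SVD.

## Appendix A. Proof of Thm. 4.3

For $k\ge1$, we have $\widehat T_k+S_k=S_{k-1}$. Assumption 2 and subadditivity of rank therefore show that $T_k$ has rank exactly $r_k$, and that the ranks of $\widehat T_k$ and $S_k$ add. Tensors of fixed TT-rank form a smooth embedded manifold [6], which coincides with the closed set of tensors of at most that rank near each of its points. On scale $0$, the set $\mathcal F_{r_0}$ is $\{0\}$ or $\mathbb R$. Hence Assumption 1 holds.

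The proof of Thm. 4.1 used Assumption 3 only to obtain Eq. (4.3), which we now establish directly. On scale $0$, either $\mathcal F_{r_0}=\{0\}$, or $\mathcal F_{r_0}=\mathbb R$ and Assumption 3 forces $E_0^{(n)}=0$. In both cases $Q_1(W_0-h_{2n})=0$ and $h_{2n+1}=0$, so Eq. (4.3) holds with any $c\ge0$.

Now fix $k\ge1$, and write $A=\widehat T_k$ and $S=S_k$. We claim that a tensor $X$ tangent at $0$ to both $\mathcal A_0$ and $\mathcal A_1$ must vanish.

Denote the column and row spaces of the $\mu$th unfolding by $\mathrm{col}_\mu$ and $\mathrm{row}_\mu$. Since the ranks add, $\mathrm{col}_\mu(A)\cap\mathrm{col}_\mu(S)=\{0\}$, and likewise for rows. In suitable bases, the unfoldings of $A$ and $S$ are therefore $\mathrm{diag}(A',0,0)$ and $\mathrm{diag}(0,S',0)$, with $A'$ and $S'$ invertible. Differentiating the vanishing minors that border $A'$ shows that $X$ is supported on the union of the first block row and the first block column. The same holds for $S'$ and the second block row and column. Only the blocks $(1,2)$ and $(2,1)$ remain, so

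$$
X=U+U',\qquad U\in\mathrm{col}_\mu(A)\otimes\mathrm{row}_\mu(S),\quad U'\in\mathrm{col}_\mu(S)\otimes\mathrm{row}_\mu(A).
\tag{A.1}
$$

Let $P$ be a linear projection onto $\mathrm{col}_1(A)$ that vanishes on $\mathrm{col}_1(S)$. Acting on the first index, it fixes $\mathrm{col}_\mu(A)$ and annihilates $\mathrm{col}_\mu(S)$. Thus $U=PX$, and the splitting in Eq. (A.1) does not depend on $\mu$. Both $X$ and the vectors in the range of $P$ are extensions from scale $k$, and hence so is $U$. It follows from Eq. (A.1) that $A+tU\in\mathrm{ext}_{L-k}(\mathcal F_{r_k})$ for all $t$.

The case $\mu=1$ of Eq. (A.1) also gives $U=GS$, for a matrix $G$ acting on the first index whose range lies in $\mathrm{col}_1(A)$. Replace

$$
\widehat T_k\ \text{ by }\ \widehat T_k+tU,\qquad \widehat T_\ell\ \text{ by }\ (\mathrm{Id}-tG)\widehat T_\ell\quad(\ell>k).
$$

The sum is unchanged and no rank bound is exceeded. Each term stays on its own scale, since extensions from scale $k$ are also extensions from every finer scale. Isolation therefore forces $U=0$. Reversing the order of the indices exchanges the roles of $U$ and $U'$, so also $U'=0$. This proves the claim.

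The ranges of $Q_0$ and $Q_1$ thus meet only in $0$, so the operator norm $\|Q_0Q_1\|=\|Q_1Q_0\|$ is less than $1$. Choose $c<1$ larger than this norm on every scale $k\ge1$. For $h\in\mathcal A_j$ tending to $0$, we have $\|h-Q_jh\|=o(\|h\|)$. After decreasing $\rho$, it follows that

$$
\|Q_{j+1}h\|\le\|Q_0Q_1\|\,\|h\|+\|h-Q_jh\|\le c\|h\|\qquad(h\in\mathcal A_j,\ \|h\|\le\rho).
$$

This gives Eq. (4.3) for every $j\ge1$ at which the proof of Thm. 4.1 uses it.

Finally, $h_0$ need not lie in $\mathcal A_0$, but Eq. (4.2) always gives $\|h_1\|\le2\|h_0\|+2\|W_k\|$. With $\delta=2q^{-1}Lb^{dL/2}C$, this implies the second bound of Eq. (4.5) for $j=1$. The rest of the proof is unchanged, and no constant involves $\theta$. ∎
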